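# Static MAST: How Much Rewiring Does Dropout Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model-Agnostic Sparsified Training (MAST) objective averages a loss over random masks, and its known solvers draw a new mask at every step. We ask how much of this objective is visible from one static mask. Fix a random set of weights of density $q$, and let each evaluated model use at most $r$ weights outside it. A fresh Dropout mask of density $p$ needs $r$ proportional to the dimension $d$. We prove that for $q>p$ the Dropout objective of an arbitrary loss, and its gradient, can nevertheless be estimated with relative mean squared error $O(\rho^{2r}/r)$, where $\rho^2=\frac{p(1-q)}{q(1-p)}$. This bound is independent of $d$ and is optimal. With $r=O(\log(d/\varepsilon))$, all $d$ weights can be trained to accuracy $\varepsilon$, in objective value for smooth convex losses and in stationarity for non-convex ones. For smooth convex losses the optimal error has a phase transition at $q=p$. We also determine how the budget $r$ trades off against the number of gradient evaluations.

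## 1 Introduction

Demidovich et al. (2025) model training with random masks by the MAST problem

$$\min_{x\in\mathbb R^d}\ f_{\mathcal D}(x):=\mathbb E\,[f_{\mathbf S}(x)],\qquad f_{\mathbf S}(x):=f(v+\mathbf S(x-v)).\tag{1}$$

Here $f$ is the loss, $v$ is a pre-trained model, and $\mathbf S\sim\mathcal D$ is a random sketch. They solve (1) by stochastic gradient steps along $\nabla f_{\mathbf S}(x)=\mathbf S^\top\nabla f(v+\mathbf S(x-v))$, with an independent sketch at each step.

The formulation is meant to cover both Dropout and sparse training. These techniques differ in a way that (1) does not record: Dropout redraws its whole mask, while sparse training changes its mask little or not at all. This suggests a question.

> *Can problem (1) be solved if every evaluated model must lie inside one fixed random subnetwork, apart from a few weights? How few?*

A negative answer seems likely. The masks that nearly fit inside a given subnetwork carry an exponentially small part of the average in (1). Moreover, $f$ may contain arbitrary interactions among the missing weights. We show that logarithmically many extra weights suffice, provided the subnetwork is slightly denser than the Dropout masks.

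### 1.1 Motivating examples

**Static sparse training** fixes a sparsity pattern, often at random, before optimization begins. Zeroing more weights inside the pattern is easy, while activating a weight outside it changes the data layout.

**Dynamic sparse training** (Mocanu et al., 2018; Evci et al., 2020) activates a limited number of new connections at each mask update. We study a strict version in which these changes never accumulate.

**On-device learning** may assign a fixed submodel to each client (Diao et al., 2021). Our question is what such a client can learn about all the other submodels.

**Contributions.** Let $p$ be the Dropout density, $q$ the density of the static mask, and $r$ the number of extra weights per evaluation.

- For $q>p$, we find the minimax error of estimating a Dropout average, up to a constant factor. It is exponentially small in $r$ and requires no assumption on the loss.
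- We give a gradient method for (1) with $r=O(\log(d/\varepsilon))$. It covers Bernoulli and Rand-$K$ sketches, and convex and non-convex losses.
- For smooth convex losses, the optimal error is exponentially small in $r$ when $q>p$. It is $1/r$ up to a logarithm when $q=p$, and it stays bounded away from zero for $r=o(d)$ when $q<p$.
- At accuracy $d^{-2}$, the optimal number of evaluations is $(d/r)^{\Theta(\log d)}$.

**Paper organization.** Section 2 defines the model. Section 3 treats estimation at a fixed point, and Section 4 treats optimization. Section 5 shows how far these results can be improved. The proofs are collected in the Appendix.

## 2 Sketches and rewiring

Let $\pi_p$ be the law of a random subset of $[d]$ that contains each element independently with probability $p$. Throughout, $p,q\in(0,1)$. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $p$ and $q$.

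Following Demidovich et al. (2025), put $L_{\mathcal D}=\lambda_{\max}(\mathbb E[\mathbf S^\top\mathbf S])$ and $L_{\mathbf S}^{\max}=\sup_{\mathbf S}\lambda_{\max}(\mathbf S^\top\mathbf S)$. Let $\operatorname{rows}(\mathbf S)$ be the set of indices of the nonzero rows of $\mathbf S$. The model $v+\mathbf S(x-v)$ differs from $v$ only on this set.

**Assumption 1.** We have $\mathbb E[\mathbf S]=\mathbf I$ and $L_{\mathbf S}^{\max}<\infty$. The sketch can be drawn jointly with a set $T\sim\pi_p$ so that $\operatorname{rows}(\mathbf S)\subseteq T$ with probability at least $1-\alpha$.

**Example 1 (Dropout).** Take $\mathbf S_T=p^{-1}\operatorname{Diag}(\mathbf 1_T)$ with $T\sim\pi_p$. Then $\alpha=0$, $L_{\mathcal D}=1/p$ and $L_{\mathbf S}^{\max}=1/p^2$. We write $F_p$ for the resulting objective (1). Bernoulli sketches with unequal probabilities $p_i\le p$ also satisfy Assumption 1 with $\alpha=0$.

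**Example 2 (Rand-$K$).** Let $K<pd$. Choose a uniform $K$-subset of $T$ if $|T|\ge K$, and a uniform $K$-subset of $[d]$ otherwise. Hoeffding's inequality gives $\alpha\le\exp(-2d(p-K/d)^2)$.

**Definition 1.** A *static mask* $W\sim\pi_q$ is drawn once, independently of $f$. A set $T$ is *admissible* if $|T\setminus W|\le r$. An *$r$-rewiring method* is a randomized adaptive algorithm that knows $W$ and may query $(f(y),\nabla f(y))$ whenever $\operatorname{supp}(y-v)$ is admissible.

The extra weights may change between queries. Only the evaluated models are restricted, so the method may store and return dense vectors. For $q>p$, our bounds are governed by

$$\rho:=\sqrt{\frac{p(1-q)}{q(1-p)}}<1 .$$

## 3 Problem properties

Let $q>p$, and let $G$ be a scalar or vector function on subsets of $[d]$. We want to estimate $\bar G:=\mathbb E_{\pi_p}G(T)$. The choices $G(T)=f_{\mathbf S_T}(x)$ and $G(T)=\nabla f_{\mathbf S_T}(x)$ give $F_p(x)$ and $\nabla F_p(x)$.

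For $t\in[0,1]$, let $\nu_{W,t}$ be the law of a set $T$ with independent coordinates and

$$\mathbb P(i\in T)=tp+(1-t)\,\tfrac pq\,\mathbf 1_{i\in W}.$$

At $t=0$ this is Dropout inside $W$, and at $t=1$ it is $\pi_p$. Put $\Gamma_W(t):=\mathbb E_{\nu_{W,t}}G(T)$.

**Lemma 1.** There are functions $H_0,\dots,H_d$, orthogonal in $L^2(\pi_q)$, such that $H_0=\bar G$, $\sum_k\mathbb E\|H_k(W)\|^2=\mathbb E_{\pi_p}\|G\|^2$, and

$$\Gamma_W(t)=\sum_{k=0}^d\rho^k(1-t)^kH_k(W).$$

Moreover, $\Gamma_W(0),\Gamma_W'(0),\dots,\Gamma_W^{(r)}(0)$ depend only on the values of $G$ on admissible sets.

The factor $\rho^k$ makes it possible to extrapolate from $t=0$ to $t=1$. Define the minimax error

$$\mathcal M(r):=\inf_{\widehat G}\ \sup_{G:\ \mathbb E_{\pi_p}\|G\|^2\le1}\ \mathbb E\,\|\widehat G-\bar G\|^2,$$

where $\widehat G$ may be any function of $W$ and of the admissible values of $G$.

**Theorem 1.** Let $q>p$. For all $d$ and $r\ge0$, we have $\mathcal M(r)\le\rho^{2(r+1)}$. For $r\ge1$,

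$$c\,\frac{\rho^{2r}}{r}\ \le\ \mathcal M(r)\ \le\ C\,\frac{\rho^{2r}}{r},$$

where the lower bound assumes $d\ge(r+2)/(q-p)$. Linear estimators achieve the upper bounds.

For example, $p=1/4$ and $q=1/2$ give $\rho^2=1/3$. Twelve extra weights then give a root mean squared error below $10^{-3}(\mathbb E\|G\|^2)^{1/2}$, for a model of any size.

### 3.1 Discussion of related works

**Local estimators.** The closest result is due to Nadimpalli and Patel (2024), who build on approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). They estimate the mean of a Boolean function from a random Hamming ball, for which radius $\Theta(\sqrt d)$ is necessary and sufficient at constant accuracy. For functions with a fixed exponential Fourier decay, their Lemma 17 gives error $\exp(-\Omega(r/\log^2r))$. They produce this decay with noise that flips coordinates in both directions. Chen et al. (2025) develop these estimators further.

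The idea of combining derivatives of a noise operator is theirs. Lemma 1 adds that deletions alone produce the decay, and deletions use none of the budget. Theorem 1 therefore holds for every function. It also removes the logarithmic loss and identifies the exact exponent and the polynomial factor. Our coefficients come from Blaschke products. Complex analysis plays a similar role in population recovery (Moitra and Saks, 2013).

**Concentration.** Applying Theorem 1 to the two signs of a normalized indicator gives, for every family $\mathcal A$ of sets,

$$\pi_p(\mathcal A)\cdot\mathbb P(\text{no member of }\mathcal A\text{ is admissible})\le\mathcal M(r).$$

With $\rho^{2(r+1)}$ on the right, this follows from Talagrand (1995, Section 2.3). That inequality says that a large family can be detected from $W$. Theorem 1 says that its measure can be computed.

## 4 Training with a static mask

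Theorem 1 does not yet give a training method, for two reasons.

**1.** It concerns a point $x$ chosen independently of $W$, whereas the iterates depend on $W$. We add a small noise that hides the estimation error. The run then coincides, with high probability, with a run that does not depend on $W$. Similar perturbation arguments appear in derandomization (Saks and Zhou, 1999) and adaptive data analysis (Dwork et al., 2015).

**2.** Its estimator reads exponentially many values. We replace the derivatives of $\Gamma_W$ by sampled values at small times $t_j$.

Let $\nabla f$ be $L_f$-Lipschitz, and put $\bar L:=L_{\mathcal D}L_f$ and $X:=\{x:\|x-v\|\le R\}$. For $\varepsilon\in(0,1]$, set

$$n=\left\lceil\frac{\ln(1152\,L_{\mathbf S}^{\max}d/\varepsilon^3)}{\ln(1/\rho)}\right\rceil,\qquad N=\left\lceil\frac2\varepsilon\right\rceil,\qquad \sigma=\frac{\varepsilon\bar LR}{16\sqrt d},$$

$$\tau=\frac{\rho r^2}{2e^3d^2},\qquad J=\left\lceil\Big(\frac{2e^2d}{\rho r}\Big)^{4n}\right\rceil .$$

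For $j=0,\dots,n$, let $t_j=j\tau/n$, $\rho_j=\rho(1-t_j)$, and

$$w_j=(1-\rho_j^2)\prod_{i\ne j}\frac{\rho_i(1-\rho_i\rho_j)}{\rho_i-\rho_j}.\tag{2}$$

**Algorithm 1 (Extrapolated Double Sketched GD).** Start at $x^0=v$. For $k=0,\dots,N-1$:

1. For each $j=0,\dots,n$, draw $J$ independent sets $T\sim\nu_{W,t_j}$. For each set, draw $\mathbf S$ from its conditional law given $T$ in Assumption 1.
2. If $T$ is admissible and $\operatorname{rows}(\mathbf S)\subseteq T$, compute $\nabla f_{\mathbf S}(x^k)$. Otherwise use the zero vector. Let $g_j^k$ be the average of these $J$ vectors.
3. Form $g^k=\sum_jw_jg_j^k$.
4. Draw $\xi^k$ uniformly from $[-\sigma,\sigma]^d$ and set $x^{k+1}=\Pi_X\big(x^k-(g^k+\xi^k)/\bar L\big)$.

**Theorem 2.** Let $q>p$ and $2n\le r\le d$, and let Assumption 1 hold with $\alpha\le\varepsilon/(32L_{\mathbf S}^{\max})$. Then Algorithm 1 is an $r$-rewiring method that makes at most $\frac3\varepsilon\big(\frac{21d}{\rho r}\big)^{4n}$ queries. It has the following guarantees.

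(i) If $f$ is convex and $\|\nabla f(v)\|\le\bar LR$, then $\hat x=\frac1N\sum_{k=1}^Nx^k$ satisfies

$$\mathbb E f_{\mathcal D}(\hat x)-\min_Xf_{\mathcal D}\le\varepsilon\bar LR^2.$$

(ii) If $f(v)-\inf f\le\Delta$ and $R=12\sqrt{\Delta/(\varepsilon\bar L)}>0$, then with probability at least $1-\varepsilon/8$,

$$\min_{0\le k<N}\|\nabla f_{\mathcal D}(x^k)\|^2\le4\varepsilon\bar L\Delta .$$

The gradient condition in (i) holds whenever $X$ contains a minimizer of $f_{\mathcal D}$.

A fresh Dropout mask has about $p(1-q)d$ elements outside $W$. That is the budget needed to run the methods of Demidovich et al. (2025) directly. Theorem 2 lowers it to $O(\log(d/\varepsilon))$, using quasi-polynomially many queries. If $r$ is any fixed positive fraction of $d$, the number of queries is polynomial in $d/\varepsilon$.

## 5 Optimal rewiring budget

We now specialize to Dropout and allow any pair $p,q$. Define

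$$\mathcal E(r):=\inf_{\text{methods}}\ \sup_f\ \frac{\mathbb E F_p(\hat x)-\min F_p}{L_fR^2/p}.\tag{3}$$

The infimum is over $r$-rewiring methods, with no limit on the number of queries. The supremum is over convex $L_f$-smooth $f$ for which $F_p$ has a minimizer in $X$. By translation and rescaling, $\mathcal E(r)$ does not depend on $v$, $L_f$ or $R$.

**Theorem 3.**

(i) If $q>p$ and $2\le r\le(q-p)d-2$, then

$$c\,\rho^{2r}/r^2\le\mathcal E(r)\le C\,d^{1/3}\rho^{r/6}.$$

(ii) If $q=p$ and $C\le r<\sqrt d$, then

$$\frac cr\le\mathcal E(r)\le\frac{C\ln d}r .$$

(iii) If $q<p$, $d\ge C$ and $1\le r\le(p-q)(d-1)/4$, then

$$\frac{p-q}{2560}\le\mathcal E(r)\le\frac{p-q}{2q}+\frac{C\ln d}r .$$

Thus any fixed excess density changes the dependence of the budget on the accuracy from $1/\varepsilon$ to $\log(1/\varepsilon)$. The next result shows that a small budget must be paid for in queries.

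**Theorem 4.** Let $1\le r,k\le d-1$. Every $r$-rewiring method that makes at most $\frac12\big((1-q)(d-1)/r\big)^k$ queries has worst-case error at least $(p(1-q))^k/(640d)$, in the normalization (3).

**Corollary 1.** Let $q>p$ and $d\ge C$.

(i) For $0<\varepsilon\le1/d$, the least $r$ with $\mathcal E(r)\le\varepsilon$ is $\Theta(\min\{d,\ln(1/\varepsilon)\})$.

(ii) For $C\ln d\le r\le(1-q)d/4$, the least number of queries that achieves error $d^{-2}$ is $(d/r)^{\Theta(\ln d)}$.

In particular, at accuracy $d^{-2}$, polynomially many queries suffice exactly when $r=\Omega(d)$.

### 5.1 Discussion of related works

Evci et al. (2020) show experimentally that rewiring improves on static sparse training. Gadhikar et al. (2023) study which networks a random mask can represent. Kumar et al. (2024) give information-theoretic barriers to pruning at initialization. These works concern the quality of the sparse network itself, whereas we use that network as an oracle for an objective over all masks. To our knowledge, no sublinear rewiring budget for (1) was known.

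Our hard instances smooth a maximum by infimal convolution, as in Guzmán and Nemirovski (2015). One term of our maximum is a non-convex count of the active coordinates. This is what makes the bounds hold for queries of arbitrary magnitude.

## 6 Conclusions and future work

One random subnetwork, slightly denser than the Dropout masks and extended by a few weights at a time, contains enough information to solve the MAST problem.

These results are about information, and Algorithm 1 is not a practical optimizer: its coefficients are large and alternate in sign. Some gaps also remain. Estimation needs a budget independent of $d$, but we do not know whether optimization at constant accuracy needs the $\log d$ in Theorem 2. The exponents in Theorem 3(i) differ by a constant factor, and the bounds in Theorem 3(ii) differ by $\ln d$. Structured patterns such as 2:4 sparsity are not covered, since they do not satisfy Assumption 1 with small $\alpha$.

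## References

- X. Chen, S. Patel, R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.
- Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. ICLR, 2025. arXiv:2311.16086.
- E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- U. Evci, T. Gale, J. Menick, P. S. Castro, E. Elsen. Rigging the lottery: Making all tickets winners. ICML, 2020.
- A. Gadhikar, S. Mukherjee, R. Burkholz. Why random pruning is all we need to start sparse. ICML, 2023.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
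- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. Combinatorica, 1996.
- T. Kumar, K. Luo, M. Sellke. No free prune: Information-theoretic barriers to pruning at initialization. arXiv:2402.01089, 2024.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.
- D. C. Mocanu et al. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. Nature Communications, 2018.
- A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- S. Nadimpalli, S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502, 2024.
- M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
- O. Szehr, R. Zarouf. A constructive approach to Schäffer's conjecture. arXiv:1705.10704, 2017.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

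## A Basic facts

**MAST objective.** By Lemmas 1 and 2 of Demidovich et al. (2025), $f_{\mathcal D}$ is $\bar L$-smooth. If $f$ is convex, then so is $f_{\mathcal D}$, and

$$f(x)\le f_{\mathcal D}(x)\le f(x)+\tfrac12(L_{\mathcal D}-1)L_f\|x-v\|^2.\tag{4}$$

We also use $f_{\mathcal D}(v)=f(v)$, $\nabla f_{\mathcal D}(v)=\nabla f(v)$ and $1\le L_{\mathcal D}\le L_{\mathbf S}^{\max}$.

**Blaschke factors.** For $\lambda\in(0,1)$, put $b_\lambda(z)=(\lambda-z)/(1-\lambda z)$. This function is analytic on the closed unit disc and has modulus one on its boundary. Hence every Taylor coefficient of a product of such factors has modulus at most one. Note that $\lambda b_\lambda(\infty)=1$.

**Lemma 2** (Szehr and Zarouf, 2017, Lemma 1)**.** For each $\lambda\in(0,1)$ there is $K_\lambda$ such that, for all $n\ge1$, every Taylor coefficient of $(1-z^2)b_\lambda(z)^n$ has modulus at most $K_\lambda/\sqrt n$.

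**Lemma 3.** Let $q>p$ and $r\ge1$. There are integers $m\ge1$ and $\ell$ with $m+1<(r+2)/(q-p)$ and

$$\mathbb P(\mathrm{Bin}(m,q)\le\ell-r)\cdot\mathbb P(\mathrm{Bin}(m,p)\ge\ell+1)\ge\frac{\rho^{2(r+1)}}{16m}.$$

*Proof.* The integers $a=\lfloor(m+1)p\rfloor$ and $b=\lfloor(m+1)q\rfloor$ are modes of $\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m,q)$. The difference $b-a$ is zero at $m=0$, grows by at most one when $m$ grows by one, and tends to infinity. Choose $m$ with $b-a=r+1$. Then $(m+1)(q-p)<r+2$.

Write $P_p,P_q$ for the two probability mass functions. Direct substitution gives

$$P_q(a)P_p(b)=\rho^{2(b-a)}P_p(a)P_q(b).$$

By Chebyshev's inequality, each binomial puts mass at least $3/4$ on at most $2\sqrt m+1\le3\sqrt m$ integers. So each mode has mass at least $1/(4\sqrt m)$. Take $\ell=b-1$. ∎

## B Estimation from a static mask

### B.1 Proof of Lemma 1

The functions

$$\phi_U(T)=\prod_{i\in U}\frac{\mathbf 1_{i\in T}-p}{\sqrt{p(1-p)}},\qquad\psi_U(W)=\prod_{i\in U}\frac{\mathbf 1_{i\in W}-q}{\sqrt{q(1-q)}},\qquad U\subseteq[d],$$

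form orthonormal bases of $L^2(\pi_p)$ and $L^2(\pi_q)$. Under $\nu_{W,t}$, the mean of $\mathbf 1_{i\in T}-p$ is $(1-t)\frac pq(\mathbf 1_{i\in W}-q)$. By independence,

$$\mathbb E_{\nu_{W,t}}\phi_U(T)=(\rho(1-t))^{|U|}\psi_U(W).$$

Expand $G=\sum_UG_U\phi_U$ and put $H_k=\sum_{|U|=k}G_U\psi_U$. Parseval's identity gives the first claim.

For the second claim, $\nu_{W,t}(T)$ is a polynomial in $t$ divisible by $t^{|T\setminus W|}$. Inadmissible sets therefore contribute nothing to derivatives of order at most $r$ at zero. ∎

### B.2 Upper bounds in Theorem 1

Let $\Phi$ be a linear functional that takes a finite real combination of values and derivatives at points of $[0,1]$. For $|z|<1$, define

$$\Theta(z)=\sum_{k\ge0}\Theta_kz^k:=1-\Phi\Big[t\mapsto\frac1{1-\rho(1-t)z}\Big].$$

Then $\Theta_k=\mathbf 1_{k=0}-\Phi[\rho^k(1-t)^k]$. Lemma 1 gives $\bar G-\Phi[\Gamma_W]=\sum_k\Theta_kH_k(W)$. By orthogonality,

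$$\mathbb E\|\Phi[\Gamma_W]-\bar G\|^2\le\sup_k|\Theta_k|^2\cdot\mathbb E_{\pi_p}\|G\|^2.\tag{5}$$

If $\Phi$ uses only derivatives of order $0,\dots,r$ at zero, then $\Phi[\Gamma_W]$ is an allowed linear estimator. The corresponding derivatives of the kernel are

$$\frac{j!\,(-\rho z)^j}{(1-\rho z)^{j+1}},\qquad j=0,\dots,r.$$

Their poles have distinct orders. They therefore form a basis of the rational functions that vanish at infinity and whose only pole is at $1/\rho$, of order at most $r+1$. Consequently we may choose any real rational $\Theta$ with $\Theta(\infty)=1$ and only such a pole.

The choice $\Theta=(\rho b_\rho)^{r+1}$ has $|\Theta_k|\le\rho^{r+1}$. This proves the first upper bound, and also the second for $r\le2$. For $r\ge3$, choose

$$\Theta(z)=\rho^{r-2}\,(1-z^2)\,b_\rho(z)^{r-2}\cdot\frac{1+\rho^3z}{(1-\rho z)^3}.$$

Again $\Theta(\infty)=1$, and the pole has order $r+1$. The Taylor coefficients of the last factor are nonnegative and sum to $(1+\rho^3)/(1-\rho)^3$. Lemma 2 then gives $|\Theta_k|\le C\rho^r/\sqrt r$, and (5) finishes the proof. ∎

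### B.3 Lower bound in Theorem 1

Take $m,\ell$ from Lemma 3, so that $m<d$. Let $\mathcal A=\{T:|T\cap[m]|\ge\ell+1\}$. The two functions $G=\pm\mathbf 1_{\mathcal A}/\sqrt{\pi_p(\mathcal A)}$ have second moment one and means $\pm\sqrt{\pi_p(\mathcal A)}$.

If $|W\cap[m]|\le\ell-r$, both functions vanish on all admissible sets. On this event, the squared error of any estimator, averaged over the two signs, is at least $\pi_p(\mathcal A)$. Lemma 3 gives $\mathcal M(r)\ge\rho^{2(r+1)}/(16m)\ge c\rho^{2r}/r$. ∎

## C Extrapolated Double Sketched GD: proof of Theorem 2

All queries are admissible by construction. Their number is at most $N(n+1)J$. The stated count follows from $N\le3/\varepsilon$, $2(n+1)\le4^n$ and $2\sqrt2e^2<21$.

In case (ii), smoothness gives $\|\nabla f(v)\|\le\sqrt{2L_f\Delta}\le\bar LR$. So in both cases, for all $x\in X$,

$$\|\nabla f_{\mathbf S}(x)\|\le\sqrt{L_{\mathbf S}^{\max}}\Big(\bar LR+L_f\sqrt{L_{\mathbf S}^{\max}}\,R\Big)\le M:=2L_{\mathbf S}^{\max}\bar LR .$$

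### C.1 The gradient estimator

Define the deterministic vector $\bar g(x):=\mathbb E[\nabla f_{\mathbf S}(x)\mathbf 1_{\operatorname{rows}(\mathbf S)\subseteq T}]$, with $(\mathbf S,T)$ as in Assumption 1. On $X$,

$$\|\bar g(x)-\nabla f_{\mathcal D}(x)\|\le\alpha M\le\varepsilon\bar LR/16.\tag{6}$$

**Lemma 4.** Fix $x\in X$, and let $g(x)$ be the vector produced by steps 1–3 at $x$. Then $\mathbb E\|g(x)-\bar g(x)\|\le3\rho^nM$, where the expectation includes $W$.

*Proof.* Put $G(T)=\mathbb E[\nabla f_{\mathbf S}(x)\mathbf 1_{\operatorname{rows}(\mathbf S)\subseteq T}\mid T]$. Then $\|G\|\le M$ and $\bar G=\bar g(x)$. We bound three errors by $\rho^nM$ each.

*Extrapolation.* Let $\Theta=\prod_{j=0}^n\rho_jb_{\rho_j}$. The function $1-\Theta$ vanishes at infinity and has simple poles at the points $1/\rho_j$. Multiplying it by $1-\rho_jz$ and letting $z\to1/\rho_j$ gives exactly $w_j$ from (2). Hence

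$$1-\Theta(z)=\sum_j\frac{w_j}{1-\rho_jz}.$$

So $\Theta$ corresponds to the functional $\Phi[\Gamma]=\sum_jw_j\Gamma(t_j)$. Since $|\Theta_k|\le\rho^n$, inequality (5) gives $\mathbb E\|\sum_jw_j\Gamma_W(t_j)-\bar g(x)\|\le\rho^nM$.

*Truncation.* We have $|\rho_i-\rho_j|=\rho\tau|i-j|/n$. Therefore

$$\sum_j|w_j|\le\sum_j\frac{(n/\tau)^n}{j!\,(n-j)!}=\frac{(2n/\tau)^n}{n!}\le\Omega:=\Big(\frac{2e}\tau\Big)^n .$$

Under $\nu_{W,t_j}$, each coordinate outside $W$ appears with probability at most $\tau$. So $T$ is inadmissible with probability at most

$$\binom dr\tau^r\le(ed\tau/r)^r\le(ed\tau/r)^{2n},$$

using $ed\tau/r\le1$ and $r\ge2n$. Thus $\mathbb E[g(x)\mid W]$ differs from $\sum_jw_j\Gamma_W(t_j)$ by at most $M\Omega(ed\tau/r)^{2n}=\rho^nM$.

*Sampling.* Given $W$, the samples are independent. The conditional variance of $g(x)$ is at most $\Omega^2M^2/J\le\rho^{2n}M^2$. ∎

### C.2 Removing the dependence on the mask

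Put $\omega:=\varepsilon\bar LR/8$.

**Lemma 5.** Algorithm 1 can be coupled with a sequence

$$\tilde x^0=v,\qquad\tilde x^{k+1}=\Pi_X\big(\tilde x^k-(\nabla f_{\mathcal D}(\tilde x^k)+u^k)/\bar L\big),\qquad\|u^k\|\le\omega,$$

so that, with probability at least $1-\varepsilon/8$, we have $x^k=\tilde x^k$ for all $k\le N$.

*Proof.* Let the second sequence step along $\bar g(\tilde x^k)+\tilde\xi^k$, where $\tilde\xi^k$ is uniform on $[-\sigma,\sigma]^d$. Then $\|u^k\|\le\omega$, by (6) and the choice of $\sigma$.

At step $k$, condition on $W$, on both histories, and on $g^k$. The directions $g^k+\xi^k$ and $\bar g(\tilde x^k)+\tilde\xi^k$ are uniform on two translates of the same cube. Draw them from a maximal coupling. They then differ with probability at most

$$\frac{\|g^k-\bar g(\tilde x^k)\|_1}{2\sigma}\le\frac{\sqrt d}{2\sigma}\,\|g^k-\bar g(\tilde x^k)\|.$$

The conditional law of $\tilde\xi^k$ is always the same uniform law. Hence the sequence $(\tilde\xi^k)$ is independent of $W$, and so is $(\tilde x^k)$.

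Write $\mathrm{err}(x,W)=\mathbb E[\|g(x)-\bar g(x)\|\mid W]$. If the runs first separate at step $k$, then $g^k$ was computed at $x^k=\tilde x^k$ from fresh samples. This event therefore has probability at most $\frac{\sqrt d}{2\sigma}\mathbb E\,\mathrm{err}(\tilde x^k,W)$. Since $\tilde x^k$ is independent of $W$, Lemma 4 applies. Summing over $k$, the runs separate with probability at most

$$N\,\frac{\sqrt d}{2\sigma}\,3\rho^nM\le\frac{144\,L_{\mathbf S}^{\max}d\,\rho^n}{\varepsilon^2}\le\frac\varepsilon8 .\qquad∎$$

### C.3 Convex analysis

Let $x^\star$ minimize $f_{\mathcal D}$ on $X$. Smoothness and convexity, followed by the optimality condition for the projection, give

$$\begin{aligned}f_{\mathcal D}(\tilde x^{k+1})-f_{\mathcal D}(x^\star)&\le\langle\nabla f_{\mathcal D}(\tilde x^k),\tilde x^{k+1}-x^\star\rangle+\tfrac{\bar L}2\|\tilde x^{k+1}-\tilde x^k\|^2\\&\le\tfrac{\bar L}2\big(\|\tilde x^k-x^\star\|^2-\|\tilde x^{k+1}-x^\star\|^2\big)+2R\omega .\end{aligned}$$

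After averaging over $k$, the gap at the mean iterate is at most $\bar LR^2/(2N)+2R\omega\le\varepsilon\bar LR^2/2$.

On $X$ we have $\|\nabla f_{\mathcal D}\|\le2\bar LR$, so every point of $X$ has gap at most $4\bar LR^2$. The event that the runs separate therefore adds at most $\varepsilon\bar LR^2/2$ in expectation. This proves (i). ∎

### C.4 Nonconvex analysis

By smoothness, the point $x^+=\tilde x^k-(\nabla f_{\mathcal D}(\tilde x^k)+u^k)/\bar L$ satisfies

$$f_{\mathcal D}(x^+)\le f_{\mathcal D}(\tilde x^k)-\frac{\|\nabla f_{\mathcal D}(\tilde x^k)\|^2-\omega^2}{2\bar L}.$$

Suppose that $k<N$ and the projection was inactive in all earlier steps. Since $f_{\mathcal D}\ge\inf f$, summation gives

$$\sum_{i\le k}\|\nabla f_{\mathcal D}(\tilde x^i)\|^2\le2\bar L\Delta+N\omega^2.\tag{7}$$

By the Cauchy–Schwarz inequality,

$$\|x^+-v\|\le\sqrt{2N\Delta/\bar L}+2N\omega/\bar L\le\tfrac14R+\tfrac34R .$$

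So the projection is inactive at step $k$ as well. By induction, (7) holds for $k=N-1$. Dividing by $N$ bounds the smallest squared gradient norm by $\varepsilon\bar L\Delta+\omega^2=\frac{13}4\varepsilon\bar L\Delta$. Lemma 5 now gives (ii). ∎

## D Optimal rewiring budget

### D.1 The hard instances

Take $v=0$, $L_f=2$ and $R=\sqrt2\,p$, so the denominator in (3) equals $4p$. Write points of $\mathbb R^d$ as $(y,s)\in\mathbb R^{d-1}\times\mathbb R$. Let $y_T$ denote $y$ with the coordinates outside $T$ set to zero.

Fix $1\le m\le d-1$, a set $A\subseteq[m]$, a real threshold $\ell$, and a margin $0<\lambda\le m$. Put $a=m^{-1/2}\mathbf 1_{[m]}$, $\eta=\lambda/(20m)$, and

$$\beta(y)=\frac1{10m}\Big(\sum_{i\in A}\sin^2\big(\tfrac\pi2\sqrt m\,y_i\big)-\ell\Big).$$

This function has three properties:

- $\|\nabla^2\beta\|\le\pi^2/20<1/2$.
- $\beta(y)\le0$ whenever $|\operatorname{supp}(y)\cap A|\le\ell$.
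- For every $T$, $\nabla\beta(a_T)=0$ and $\beta(a_T)=(|T\cap A|-\ell)/(10m)$.

For $\theta\in\{-1,1\}$, define

$$h^\varnothing(y,s)=\eta\max\{1,|s|\},\qquad h^\theta(y,s)=\max\big\{h^\varnothing(y,s),\ \beta(y)-\eta\min\{\theta s,1\}\big\},$$

$$f^\theta(y,s)=\tfrac12\|y-a\|^2+\min_{y',s'}\Big\{h^\theta(y',s')+\tfrac12\|y'-y\|^2+\tfrac12(s'-s)^2\Big\}.$$

Define $f^\varnothing$ from $h^\varnothing$ in the same way. It depends on neither $\theta$ nor $A$.

**Lemma 6.** Both functions $f^\theta$ belong to the class in (3). Run any method on $f^\varnothing$, and let $\mathcal H$ be the event that all its queries satisfy $|\operatorname{supp}(y)\cap A|\le\ell$. Then its normalized error on $f^\theta$, averaged over $\theta$, is at least

$$\frac{\lambda}{320m}\cdot\mathbb P\big(\mathrm{Bin}(|A|,p)\ge\ell+\lambda\big)\cdot\mathbb P(\mathcal H).$$

*Proof. Convexity and smoothness.* The function $h^\theta(y',s')+\frac14\|y'\|^2$ is a maximum of convex functions. Also,

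$$\tfrac12\|y\|^2+\tfrac12\|y'-y\|^2-\tfrac14\|y'\|^2=\|y-y'/2\|^2 .$$

So $f^\theta$ is a partial minimum of a jointly convex function, and is convex. The function $f^\theta-\|y\|^2-s^2$ is an infimum of concave functions, and is concave. Hence $f^\theta$ is differentiable and $2$-smooth. The same holds for $f^\varnothing$.

*Indistinguishability.* Clearly $f^\theta\ge f^\varnothing$. If $\beta(y)\le0$, then $h^\theta(y,\cdot)=h^\varnothing(y,\cdot)$, and choosing $y'=y$ shows that $f^\theta(y,s)=f^\varnothing(y,s)$. Such a point minimizes the differentiable function $f^\theta-f^\varnothing$, so the gradients agree there too. On $\mathcal H$, the runs on $f^\varnothing$, $f^{1}$ and $f^{-1}$ therefore coincide.

*The minimizer.* Write $x=p\,(z,\zeta)$, so that $\mathbf S_Tx=(z_T,\zeta\mathbf 1_{d\in T})$. Since $\nabla\beta(a_T)=0$,

$$\begin{aligned}h^\theta(y',s')&\ge h^\theta(a_T,s')-\tfrac14\|y'-a_T\|^2\\&\ge h^\theta(a_T,s')-\tfrac12\|y'-z_T\|^2-\tfrac12\|z_T-a_T\|^2 .\end{aligned}$$

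Combining this with $\|z_T-a\|^2=\|z_T-a_T\|^2+\|a_T-a\|^2$ gives

$$f^\theta(z_T,s)\ge\tfrac12\|a_T-a\|^2+\varphi_T(s),\qquad\varphi_T(s):=\min_{s'}\big\{h^\theta(a_T,s')+\tfrac12(s'-s)^2\big\}.$$

Equality holds at $z=a$, as the choice $y'=a_T$ shows. Both terms in the maximum defining $h^\theta(a_T,\cdot)$ are minimized at $\theta$. So $\varphi_T$ is minimized at $\theta$, with value $h^\theta(a_T,\theta)$. Thus $p\,(a,\theta)$ minimizes $F_p$, and its norm is $R$.

*The cost of a wrong sign.* Suppose $|T\cap A|\ge\ell+\lambda$. Then $\beta(a_T)\ge2\eta$, so $\varphi_T(\theta)=\beta(a_T)-\eta$. If $\theta\zeta\le0$, the bound $h^\theta(a_T,s')\ge\beta(a_T)-\eta\theta s'$ gives

$$\varphi_T(\zeta)\ge\beta(a_T)-\eta\theta\zeta-\eta^2/2\ge\varphi_T(\theta)+\eta/2 .$$

The event $d\in T$ has probability $p$ and is independent of $T\cap A$. Hence $\theta\zeta\le0$ implies

$$F_p(x)-\min F_p\ge\tfrac12\,p\,\eta\;\mathbb P\big(\mathrm{Bin}(|A|,p)\ge\ell+\lambda\big).$$

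On $\mathcal H$ the output does not depend on $\theta$, so $\theta\zeta\le0$ for at least one of the two signs. Averaging over $\theta$ and dividing by $4p$ proves the claim. ∎

### D.2 Lower bounds in Theorem 3

Apply Lemma 6 with $A=[m]$. The event $\mathcal H$ contains $\{|W\cap[m]|\le\ell-r\}$, so

$$\mathcal E(r)\ge\frac\lambda{320m}\;\mathbb P(\mathrm{Bin}(m,p)\ge\ell+\lambda)\;\mathbb P(\mathrm{Bin}(m,q)\le\ell-r).$$

(i) Take $\lambda=1$, and take $m,\ell$ from Lemma 3. Then $m\le d-1$, and $\mathcal E(r)\ge\rho^{2(r+1)}/(5120m^2)\ge c\rho^{2r}/r^2$.

(ii) Take $m=r^2$, $\ell=pm$ and $\lambda=r$. By the central limit theorem, both probabilities have a positive limit as $r\to\infty$. Hence $\mathcal E(r)\ge c/r$.

(iii) Take $m=d-1$, $\ell=(p+q)m/2$ and $\lambda=(p-q)m/4$. Then $\ell+\lambda=pm-\lambda$ and $\ell-r\ge qm+\lambda$. Both probabilities tend to one, so their product is at least $1/2$ for $d\ge C$. ∎

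### D.3 Upper bounds in Theorem 3

Returning $v$ shows that $\mathcal E(r)\le1/2$ in every case.

For (i), set $\varepsilon=(1152\,d\,\rho^{\lfloor r/2\rfloor}/p^2)^{1/3}$. If $\varepsilon>1$, there is nothing to prove. Otherwise $n=\lfloor r/2\rfloor$, and Theorem 2(i) gives $\mathcal E(r)\le\varepsilon\le Cd^{1/3}\rho^{r/6}$.

For (ii) and (iii), let $\delta=C_1\ln d/r$, with $C_1\ge2$ chosen below. Then $\delta\ge1/d$, and we may assume $\delta\le1/2$. Run Algorithm 1 for Dropout of density $p'=(1-\delta)q$, with $\varepsilon=\delta$.

The parameter $\rho'$ of the pair $(p',q)$ satisfies $\rho'^2\le1-\delta$. Therefore

$$n\le1+\frac2\delta\ln\frac{4608\,d^4}{q^2}\le\frac{C_2\ln d}\delta,$$

where $C_2\ge1$ depends only on $q$. The choice $C_1=2C_2$ ensures $2n\le r$. Also, $\|\nabla f(v)\|\le L_fR/p\le L_fR/p'$, so Theorem 2(i) applies.

A Dropout sketch of density $p'$ is the product of independent Dropout sketches of densities $p$ and $p'/p$. Conditioning on the first and applying (4) to the second gives, on $X$,

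$$F_p\le F_{p'}\le F_p+\tfrac12L_fR^2\,(1/p'-1/p).$$

Consequently,

$$\mathcal E(r)\le\frac12\Big(\frac p{p'}-1\Big)+\delta\,\frac p{p'}\le\frac{p-q}{2q}+\frac{3p}q\,\delta .\qquad∎$$

### D.4 Proof of Theorem 4

Apply Lemma 6 with $m=d-1$, $\ell=k-1$ and $\lambda=1$. Let $A$ be a uniformly random $k$-subset of $[m]$. The mask $W$ and the run on $f^\varnothing$ are independent of $A$.

The event $A\cap W=\varnothing$ has probability $(1-q)^k$. On this event, $\mathcal H$ can fail only if some query satisfies $A\subseteq\operatorname{supp}(y)\setminus W$. For each query, this inclusion has probability at most $\binom rk/\binom mk\le(r/m)^k$. If the method makes at most $Q\le\frac12((1-q)m/r)^k$ queries, then

$$\mathbb P(\mathcal H)\ge(1-q)^k-Q\,(r/m)^k\ge\tfrac12(1-q)^k .$$

Averaging Lemma 6 over $A$ gives error at least $p^k(1-q)^k/(640m)$. ∎

### D.5 Proof of Corollary 1

(i) For $\varepsilon\le1/d$, we have $n=O(\ln(1/\varepsilon))$. If $2n\le d$, apply Theorem 2. Otherwise take $r=d$, which imposes no restriction on the queries.

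For the lower bound, take $r=\lfloor c'\min\{d,\ln(1/\varepsilon)\}\rfloor$ with a small constant $c'>0$. For $d\ge C$, Theorem 3(i) gives $\mathcal E(r)>\varepsilon$. Since $\mathcal E$ is nonincreasing, no smaller budget suffices.

(ii) For $\varepsilon=d^{-2}$, we have $n=O(\ln d)$. Since $d/r\ge4$, Theorem 2 uses $(d/r)^{O(\ln d)}$ queries.

For the lower bound, let $k$ be the largest integer with $(p(1-q))^k\ge1280/d$, so that $k=\Theta(\ln d)$. The error bound in Theorem 4 is then at least $2d^{-2}$. Reaching error $d^{-2}$ therefore takes more than $\frac12\big((1-q)d/(2r)\big)^k$ queries. Since $(1-q)d/(2r)\ge2$, this number is $(d/r)^{\Omega(\ln d)}$. ∎
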